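\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Extreme core allocations in Production-Inventory games\\
with one essential player: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guardiola et al. (2020) showed that, in a Production-Inventory game with
exactly one essential player, compositions of their extreme functions carry
the Owen point to extreme points of the core. We give a short proof of this
theorem. Measured from the Owen point, the core of such a game is a down-closed
polytope, and an extreme function raises one coordinate as far as possible.
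Rescaling that coordinate undoes the move and keeps the polytope inside itself.
It follows that each extreme function sends every extreme point to an extreme
point. We also shorten the proof of the other theorem of that paper, the
axiomatic characterization of the Omega point.
\end{abstract}

\section{Introduction}

Production-Inventory games (PI-games) were defined by Guardiola et al. (2009)
to model firms that share their production, inventory and backlogging
technologies. The core of a PI-game always contains the \textit{Owen point},
which charges every unit of demand at the best price available to the grand
coalition. Guardiola et al. (2020) studied the allocations obtained when
\textit{essential} players, whose departure would raise those prices, pass part
of their cost on to the others. Their main theorem on the core (Theorem 3.5)
concerns games with exactly one essential player. It says that successive
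maximal transfers, starting at the Owen point, lead to extreme points of the
core, and it underlies their example with exponentially many extreme points.
Their second theorem (Theorem 4.6) characterizes another allocation, the
\textit{Omega point}, by five properties. See also the journal article
Guardiola et al. (2021); all our statement numbers and comparisons refer to the
2020 text.

Building extreme points one coordinate at a time is a classical idea. It
appears in the greedy algorithm for polymatroids (Edmonds 1970) and in the
marginal vectors of convex games (Shapley 1971). N\'{u}\~{n}ez and Solymosi
(2017) compare several lexicographic procedures of this kind for balanced
games. Describing a core through the payoffs of all players but a distinguished
one is familiar from big boss games, see Muto et al. (1988). The down-closed
polytopes that arise here are anti-blocking polyhedra in the sense of Fulkerson
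(1971), whose theory makes systematic use of their stability under coordinate
projections. We borrow these points of view, but need no theorem from these
four papers.

Our contribution is a simpler proof of the theorem on extreme points. The
original proof is prepared by a positivity lemma and by a check, in four cases,
that transfers stay in the core. It then treats one transfer, and next two
transfers, with a case distinction on the coalition that stopped the first one.
Longer compositions are left to a repetition of the construction. We keep its
observation that no inessential player pays less in the core than at the Owen
point, and we replace the analysis of successive transfers by one rescaling
argument. This argument works at an arbitrary extreme point, however it was
reached. Hence it keeps no record of earlier transfers or of tight coalitions,
and it does not ask whether a transfer is positive. For the Omega point our
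gain is more modest: we use the same ideas as the original proof, and merge
its existence and uniqueness computations into one lemma.

Section \ref{preli} fixes the notation. Section \ref{extreme} contains the
proof of the main theorem and two examples. Section \ref{omega} deals with the
Omega point, and Section \ref{final} concludes.

\section{Preliminaries}\label{preli}

A TU cost game $(N,c)$ consists of a finite set $N$ of $n\geq 1$ players and a
real number $c(S)$ for each $S\subseteq N$, with $c(\varnothing)=0$. We write
$x_{S}:=\sum_{j\in S}x_{j}$, and $e_{j}$ for the $j$-th unit vector. The core
is
\begin{equation*}
Core(N,c):=\{x\in\mathbb{R}^{N}\mid x_{N}=c(N),\ x_{S}\leq c(S)
\text{ for all }S\subseteq N\}.
\end{equation*}
A point of a convex set $Q$ is extreme if it is not the midpoint of two
distinct points of $Q$. These points form the set $Ext(Q)$.

A PI-situation $(N,D,\Re)$ specifies, for each player $j$ and each period
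$t=1,\ldots,T$, an integer demand $d_{t}^{j}\geq 0$ and unit costs
$p_{t}^{j},h_{t}^{j},b_{t}^{j}\geq 0$ of production, inventory and backlogging.
The matrix $D$ collects the demands, $\Re$ collects the costs, and $\Upsilon$
is the class of all PI-situations. A nonempty coalition $S$ has demands
$d_{t}^{S}:=\sum_{j\in S}d_{t}^{j}$, and its unit costs
$p_{t}^{S},h_{t}^{S},b_{t}^{S}$ are the minima of those of its members. In the
associated PI-game, $c(S)$ is the minimum of
$\sum_{t=1}^{T}(p_{t}^{S}q_{t}+h_{t}^{S}I_{t}+b_{t}^{S}E_{t})$ over
nonnegative integers subject to $I_{0}=I_{T}=E_{0}=E_{T}=0$ and
\begin{equation*}
I_{t}-E_{t}=I_{t-1}-E_{t-1}+q_{t}-d_{t}^{S},\qquad t=1,\ldots,T.
\end{equation*}
This is a minimum cost flow problem without capacities, so it is optimal to
serve each unit of demand along a cheapest route. With empty sums equal to
zero, this gives the formula of Guardiola et al. (2009):
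\begin{equation}
c(S)=\sum_{t=1}^{T}y_{t}^{\ast}(S)\,d_{t}^{S},\qquad
y_{t}^{\ast}(S):=\min_{1\leq s\leq T}
\Big\{p_{s}^{S}+\sum_{r=s}^{t-1}h_{r}^{S}+\sum_{r=t}^{s-1}b_{r}^{S}\Big\}.
\label{cost}
\end{equation}
Since $N$ has the lowest unit costs, $y_{t}^{\ast}(N)\leq y_{t}^{\ast}(S)$.

The Owen point $o=Owen(N,D,\Re)$ is given by
$o_{j}:=\sum_{t=1}^{T}y_{t}^{\ast}(N)d_{t}^{j}$. The players essential in
period $t$ are the members of
\begin{equation*}
\mathcal{E}^{t}:=\{k\in N\mid d_{t}^{N\setminus\{k\}}>0\text{ and }
y_{t}^{\ast}(N\setminus\{k\})>y_{t}^{\ast}(N)\},
\end{equation*}
and $\mathcal{E}:=\bigcup_{t}\mathcal{E}^{t}$ is the set of essential players.
By this definition,
\begin{equation}
y_{t}^{\ast}(N\setminus\{k\})\,d_{t}^{j}=y_{t}^{\ast}(N)\,d_{t}^{j}
\qquad\text{whenever }k\notin\mathcal{E}^{t}\text{ and }j\neq k.
\label{iness}
\end{equation}
Summing over players and periods and using (\ref{cost}), we obtain
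\begin{equation}
o\in Core(N,c),\qquad o_{N\setminus\{k\}}=c(N\setminus\{k\})
\quad\text{for all }k\in N\setminus\mathcal{E}.
\label{owen}
\end{equation}

\section{Extreme points of the core of PI-games}\label{extreme}

We first recall the construction of Guardiola et al. (2020). A player $j\neq i$
is a \textit{fan} of $i$ if $i\in\mathcal{E}^{t}$ and $d_{t}^{j}>0$ for some
$t$. Let $\mathbb{P}$ be the set of pairs $(i,j)$ in which $j$ is a fan of $i$.

\begin{definition}[extreme function]
For $p=(i,j)\in\mathbb{P}$ and $x\in\mathbb{R}^{N}$, let
\begin{align*}
\alpha_{p}(x)&:=\min\{c(R)-x_{R}\mid j\in R\subseteq N\setminus\{i\}\},\\
f_{p}(x)&:=x+\alpha_{p}(x)(e_{j}-e_{i}).
\end{align*}
For $\sigma=(\sigma_{1},\ldots,\sigma_{m})\in\mathbb{P}^{m}$, let
$F_{\sigma}:=f_{\sigma_{m}}\circ\cdots\circ f_{\sigma_{1}}$.
\end{definition}

Suppose that $\mathcal{E}=\{i\}$ and put $M:=N\setminus\{i\}$. We describe an
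allocation $x$ with $x_{N}=c(N)$ by its \textit{surcharges}
$u_{k}:=x_{k}-o_{k}$, $k\in M$. The map $x\mapsto u$ is an affine bijection
from the hyperplane $x_{N}=c(N)$ onto $\mathbb{R}^{M}$, so it preserves extreme
points.

\begin{lemma}\label{K}
If $\mathcal{E}=\{i\}$, the surcharge vectors of the core allocations form the
set
\begin{equation*}
K:=\{u\in\mathbb{R}^{M}\mid u\geq 0,\ u_{R}\leq c(R)-o_{R}
\text{ for all }R\subseteq M\}.
\end{equation*}
\end{lemma}

\begin{proof}
The core constraint of a coalition $R\subseteq M$ is $u_{R}\leq c(R)-o_{R}$.
That of a coalition $S$ containing $i$ is $u_{N\setminus S}\geq o_{S}-c(S)$,
because $x_{N}=o_{N}$. By (\ref{owen}), the right-hand side is never positive,
and it is zero for $S=N\setminus\{k\}$, $k\in M$. So the constraints of the
second kind together say exactly that $u\geq 0$.
\end{proof}

Two facts can be read off this description. First, $K$ is
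\textit{down-closed}: if $u\in K$ and $0\leq u'\leq u$, then $u'\in K$. Second,
$\alpha_{(i,j)}(x)$ is the least slack among the upper bounds in which $u_{j}$
occurs. Thus, on $K$, the function $f_{(i,j)}$ raises the $j$-th coordinate as
far as $K$ allows and leaves the others unchanged.

We can now prove the main theorem. Its last assertion, for $m=|\mathbb{P}|$, is
Theorem 3.5 of Guardiola et al. (2020).

\begin{theorem}\label{main}
Let $(N,c)$ be a PI-game with $\mathcal{E}=\{i\}$. Then $o\in Ext(Core(N,c))$,
and each $f_{p}$, $p\in\mathbb{P}$, maps $Ext(Core(N,c))$ into itself.
Consequently, $F_{\sigma}(o)\in Ext(Core(N,c))$ for all $m\geq 1$ and all
$\sigma\in\mathbb{P}^{m}$.
\end{theorem}

\begin{proof}
The Owen point corresponds to $0$, which is extreme in $K$ because
$K\subseteq\mathbb{R}_{+}^{M}$.

Let $u\in Ext(K)$, and let $v\in K$ be obtained by raising its $j$-th
coordinate as far as possible. Choose $\lambda\in[0,1]$ with
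$u_{j}=\lambda v_{j}$, and let $L$ be the linear map that multiplies the $j$-th
coordinate by $\lambda$ and fixes the others. Then $Lv=u$, and
$L(K)\subseteq K$ since $K$ is down-closed.

Suppose that $v=\frac{1}{2}(w+z)$ with $w,z\in K$. Then
$u=\frac{1}{2}(Lw+Lz)$, so $Lw=Lz=u$. Hence $w$ and $z$ agree with $u$ outside
coordinate $j$, and the maximality of $v_{j}$ gives $w\leq v$ and $z\leq v$.
Their midpoint is $v$, so $w=z=v$.
\end{proof}

Lemma \ref{K} also shows at once that the number of extreme points can be
exponential in $n$.

\begin{example}
Take $n\geq 2$ players, one period and unit demands. Let player $1$ produce at
cost $0$ and all the others at cost $1$. Then $\mathcal{E}=\{1\}$, all other
players are fans of $1$, $o=0$, and $c(R)=|R|$ for $R\subseteq M$. Thus $K$ is
the cube $[0,1]^{M}$, and the core has exactly $2^{n-1}$ extreme points. Since
$f_{(1,j)}$ sets $u_{j}$ to $1$, each of them other than $o$ equals
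$F_{\sigma}(o)$ for some $\sigma\in\mathbb{P}^{|\mathbb{P}|}$.
\end{example}

In Example 3.7 of Guardiola et al. (2020) one finds in the same way that
$K=[0,n-1]^{M}$. The count $2^{n-1}+1$ given there should therefore read
$2^{n-1}$, which does not affect the conclusion drawn from it.

The next example shows that the assumption on $\mathcal{E}$ cannot be dropped
from Theorem \ref{main}.

\begin{example}
Take $n=T=4$, with all demands and all inventory and backlogging costs equal to
$1$. Let $p_{t}^{j}=0$ if $j=t$ and $p_{t}^{j}=1$ otherwise. Then
$\mathcal{E}^{t}=\{t\}$, $o=0$ and $c(S)=|S|(4-|S|)$. For $p=(1,2)$ and
$\sigma=(p,\ldots,p)$ we get $F_{\sigma}(o)=f_{p}(o)=(-3,3,0,0)$. This is the
midpoint of the core allocations $(-3,3,1,-1)$ and $(-3,3,-1,1)$.
\end{example}

\section{Omega point}\label{omega}

In this section the number of essential players is arbitrary. The Omega point
of Guardiola et al. (2020) modifies the Owen point in the periods $t$ that have
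exactly one essential player $k$. In such a period, every $j\neq k$ takes over
from $k$ the amount
$(y_{t}^{\ast}(N\setminus\{k\})-y_{t}^{\ast}(N))d_{t}^{j}$. Carrying out these
transfers puts their definition in the following form.

\begin{definition}[Omega point]\label{defomega}
The Omega point is $\omega=\omega(N,D,\Re):=\sum_{t=1}^{T}\omega^{t}$, where
$\omega_{j}^{t}:=y_{t}^{\ast}(N)d_{t}^{j}$ for all $j\in N$ if
$|\mathcal{E}^{t}|\neq 1$, while for $\mathcal{E}^{t}=\{k\}$,
\begin{equation*}
\omega_{j}^{t}:=y_{t}^{\ast}(N\setminus\{k\})\,d_{t}^{j}\quad(j\neq k),\qquad
\omega_{k}^{t}:=y_{t}^{\ast}(N)\,d_{t}^{N}-\sum_{j\neq k}\omega_{j}^{t}.
\end{equation*}
\end{definition}

In both cases $\omega_{N}^{t}=y_{t}^{\ast}(N)d_{t}^{N}$, and therefore
$\omega_{N}=c(N)$.

\subsection{Characterization of the Omega point}

An allocation rule $\varphi$ assigns a set
$\varphi(N,D,\Re)\subseteq\mathbb{R}^{N}$ to each PI-situation. Let $D_{t}$ be
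obtained from $D$ by setting all demands outside period $t$ to zero. The five
properties of Guardiola et al. (2020) require the following, for every
$(N,D,\Re)\in\Upsilon$ and, in the last four, every $x\in\varphi(N,D,\Re)$.

\begin{itemize}
\item[(NE)] \textit{Nonemptiness}. $\varphi(N,D,\Re)\neq\varnothing$.

\item[(EF)] \textit{Efficiency}. $x_{N}=c(N)$.

\item[(IBC)] \textit{Inessential bounded cost}.
$x_{j}\leq\sum_{t=1}^{T}y_{t}^{\ast}(N\setminus\mathcal{E}^{t})d_{t}^{j}$ for
all $j\in N\setminus\mathcal{E}$.

\item[(TI)] \textit{Tyranny}. If $\mathcal{E}=\{k\}$, then
$x_{N\setminus\{k\}}=c(N\setminus\{k\})$.

\item[(ACP)] \textit{Additive combination of periods' demands}.
One can write $x=\sum_{t=1}^{T}z^{t}$ with $z^{t}\in\varphi(N,D_{t},\Re)$ when
$|\mathcal{E}^{t}|\leq 1$, and $z^{t}=Owen(N,D_{t},\Re)$ when
$|\mathcal{E}^{t}|\geq 2$.
\end{itemize}

In a fixed situation, EF, IBC and TI form a linear system in $x$. Solving it
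serves both directions of the characterization.

\begin{lemma}\label{system}
In a PI-situation with $|\mathcal{E}|\leq 1$, a vector $x$ satisfies the
conditions in EF, IBC and TI if and only if $x=\omega$.
\end{lemma}

\begin{proof}
Put $M:=N\setminus\mathcal{E}$. Each $\mathcal{E}^{t}$ is $\mathcal{E}$ or
$\varnothing$, so Definition \ref{defomega} and (\ref{iness}) give
\begin{equation*}
\omega_{j}=\sum_{t=1}^{T}y_{t}^{\ast}(N\setminus\mathcal{E}^{t})\,d_{t}^{j}
=\sum_{t=1}^{T}y_{t}^{\ast}(M)\,d_{t}^{j}\qquad(j\in M).
\end{equation*}
In particular $\omega_{M}=c(M)$. The system therefore reads
\begin{equation*}
x_{j}\leq\omega_{j}\ \ (j\in M),\qquad x_{M}=\omega_{M},\qquad
x_{N}=\omega_{N},
\end{equation*}
where the two equations coincide if $\mathcal{E}=\varnothing$. The first two
conditions say that $x$ and $\omega$ agree on $M$. The third then fixes the
remaining coordinate, if there is one.
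\end{proof}

The following is Theorem 4.6 of Guardiola et al. (2020).

\begin{theorem}\label{charac}
An allocation rule $\varphi$ on $\Upsilon$ has the properties NE, EF, IBC, TI
and ACP if and only if $\varphi(N,D,\Re)=\{\omega(N,D,\Re)\}$ for every
PI-situation.
\end{theorem}

\begin{proof}
The prices $y_{t}^{\ast}(S)$ do not depend on the demands. Hence
$(N,D_{t},\Re)$ has $\mathcal{E}^{t}$ as its set of essential players and
$\omega^{t}$ as its Omega point. If $|\mathcal{E}^{t}|\geq 2$, then
$\omega^{t}$ is also its Owen point.

(If) This observation gives ACP. NE is clear, EF was noted after Definition
\ref{defomega}, and TI follows from Lemma \ref{system}. For $j\notin\mathcal{E}$,
the term $\omega_{j}^{t}$ is $d_{t}^{j}$ times either
$y_{t}^{\ast}(N\setminus\mathcal{E}^{t})$ or the no larger price
$y_{t}^{\ast}(N)$, which gives IBC.

(Only if) Decompose any $x\in\varphi(N,D,\Re)$ as in ACP. Then
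$z^{t}=\omega^{t}$ for every $t$, by Lemma \ref{system} applied to
$(N,D_{t},\Re)$ if $|\mathcal{E}^{t}|\leq 1$, and by the observation otherwise.
Thus $x=\omega$, and NE yields $\varphi(N,D,\Re)=\{\omega\}$.
\end{proof}

\section{Concluding remarks}\label{final}

With exactly one essential player, the core of a PI-game is a down-closed
polytope in the surcharge coordinates, and this is the reason why the extreme
functions preserve extreme points. The proofs of Lemma \ref{K} and Theorem
\ref{main} use the production model only through (\ref{owen}). They therefore
apply to the transfers from $i$ to any other player in every TU cost game that
has a core allocation $o$ with $o_{N\setminus\{k\}}=c(N\setminus\{k\})$ for all
$k\neq i$. We have not revisited the statements of Guardiola et al. (2020) on
the complexity of core membership or on Quid Pro Quo allocations.

\end{document}
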